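# WEIGHT-PROOF PARETO CONVERGENCE OF DECENTRALIZED POLICY GRADIENT: ONLY MIRROR FLOWS TOLERATE ARBITRARY PREFERENCE WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In decentralized multi-objective policy gradient with periodic reuse, preference weights are computed locally, go stale, and are remixed by the network. We ask which policy updates reach the Pareto front whatever these weights turn out to be. We answer this for memoryless continuous-time rules on tabular policy spaces of dimension at least three, without assuming that the rule is linear or a gradient flow. Such a rule succeeds exactly when it is, up to speed, a mirror flow on occupancy measures with a surjective mirror map. Every rule that is not a mirror flow cycles among strictly dominated policies when three suitable objectives are trained in turn, and three is the smallest such number. We also show that the algorithm D-PRMPG can remain strictly dominated forever under its own weights, for every reuse period. A mirror version has last-iterate Pareto gap $\mathcal O(1/\sqrt T)$ at every agent, with arbitrary weights, sampled values and row-stochastic time-varying mixing.

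## 1 INTRODUCTION

Multi-gradient methods descend along a weighted sum of objectives whose weights change during training (Désidéri, 2012). Since the weights are costly to compute, Xu et al. (2025) refresh them periodically. D-PRMPG (Anonymous, 2027) brings this idea to decentralized reinforcement learning. Each agent computes weights from its own objectives, reuses them for $\mathcal D$ steps, and averages its policy with those of its neighbors.

In such a scheme, no agent chooses the weights that act on the network as a whole. They need not give a common descent direction, and they need not converge. Three issues follow.

(1) The convex guarantee of D-PRMPG compares the iterates with one fixed policy under moving weights. A bound of this type does not place any iterate near the Pareto front.

(2) Convergence for each fixed weight (Agarwal et al., 2021) does not extend automatically to weights that keep moving.

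(3) Mirror structure is a known sufficient condition for good behavior under changing payoffs (Mertikopoulos & Sandholm, 2018). We know of no result showing that Pareto convergence requires it.

These issues lead to one question:

*Which policy updates converge to the Pareto front no matter how the weights are computed, reused or mixed?*

We call such updates *weight-proof*. Appendix A.1 reviews related work. Our contributions are the following.

- We classify the weight-proof rules (Theorem 1). As a consequence, softmax policy gradient has a dominated cycle in every environment with at least two states and three actions. Direct policy gradient has one there whenever actions affect state visitation (Corollary 1).
- We show that failure needs no adversary. D-PRMPG, with its own weights and step sizes, can stay away from the front even for linear objectives (Theorem 2).
- We prove a finite-time weight-proof guarantee for decentralized natural policy gradient. Its dependence on $T$ is tight for constant step sizes (Theorem 3).

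## 2 PRELIMINARIES

### 2.1 MARKOV DECISION PROCESS

Fix a finite state set $\mathcal S$, a set of $A\ge2$ actions, a kernel $P$, a discount $\gamma$ and an initial distribution $\rho>0$. Put $H=1/(1-\gamma)$. We minimize costs, and $V_c^\pi,Q_c^\pi$ denote the value functions of a cost table $c$. The occupancy measure and state visitation of a policy $\pi$ are

$$x(s,a)=\sum_{t\ge0}\gamma^t\Pr(s_t=s,a_t=a),\qquad d_s=\sum_a x(s,a)\in[\rho(s),H].$$

We use the following standard facts. The value is $V_c^\pi(\rho)=\langle c,x\rangle$. Occupancy measures form a polytope $K$ of dimension $n=|\mathcal S|(A-1)$. Positive policies correspond diffeomorphically to its relative interior $\Omega$.

We identify the affine hull of $K$ with $\mathbb R^n$. Up to an additive constant, a cost table is then a vector $c\in\mathbb R^n$. Every small $c$ comes from a table with entries in $[0,1]$.

### 2.2 POLICY GRADIENT METHODS

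If a displacement $v$ of $x$ changes the policy by $\delta\pi$ to first order, the policy gradient theorem gives

$$\langle c,v\rangle=\sum_s d_s\langle Q_c^\pi(s,\cdot),\delta\pi_s\rangle. \tag{1}$$

**Definition 1.** An *update rule* is a continuous map $X:\Omega\times\mathbb R^n\to\mathbb R^n$, smooth in $x$ with $\partial_xX$ continuous, such that for each $x$:

- $X(x,\cdot)$ is a homeomorphism of $\mathbb R^n$, and $X(x,tc)=tX(x,c)$ for $t\ge0$;
- $\langle c,X(x,c)\rangle<0$ for $c\ne0$.

Here $X(x,c)$ is the velocity of the policy when it is trained on $c$. The definition covers all smooth Riemannian gradient flows. It also covers nonsymmetric preconditioning and steepest descent in smooth, strongly convex norms.

Familiar examples have the statewise form

$$\dot\pi_s=-r_s(\pi)\,[\nabla^2h_s(\pi_s)]^{-1}Q_c^\pi(s,\cdot). \tag{2}$$

The rate $r_s>0$ and the potential $h_s$ are smooth. Both $\nabla^2h_s\succ0$ and $Q$ are restricted to the tangent space of the simplex.

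Table 1: Three rules of the form (2), where $m_s=(\prod_a\pi(a|s))^{1/A}$. The softmax row is verified in Appendix A.2.

| Rule | $h_s$ | $r_s$ |
|---|---|---|
| Direct policy gradient | $\lVert\pi_s\rVert^2/2$ | $d_s$ |
| Softmax policy gradient | $-Am_s$ | $d_sm_s$ |
| Natural policy gradient (NPG) | negative entropy | $1$ |

### 2.3 MULTI-OBJECTIVE OPTIMIZATION

Let $c_1,\dots,c_M$ be costs with convex hull $\mathcal C$. The *Pareto gap* (Tanabe et al., 2024) is the largest improvement available to all objectives at once:

$$\Gamma(x)=\max_{x'\in K}\min_m\langle c_m,x-x'\rangle.$$

It is continuous, nonnegative, and zero exactly on the weakly Pareto-optimal policies. For every $\bar c\in\mathcal C$,

$$\Gamma(x)\le\max_{x'\in K}\langle\bar c,x-x'\rangle. \tag{3}$$

Thus $\Gamma\equiv0$ if $0\in\mathcal C$. If $0\notin\mathcal C$, separation gives a direction that improves all objectives, so $\Gamma>0$ throughout $\Omega$.

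## 3 ALGORITHM DESIGN

### 3.1 DECENTRALIZED MULTI-OBJECTIVE MARKOV DECISION PROCESSES

Agent $i\in[N]$ has cost tables $c_{i,1},\dots,c_{i,M}$ with entries in $[0,1]$, and its own copy of a common policy. The Pareto gap is taken over all $NM$ objectives. At time $t$ the agent uses $c_i(t)=\sum_m\lambda_{i,m}(t)c_{i,m}$, where $\lambda_i(t)$ is a probability vector.

With small steps and near consensus, the network is driven by a moving convex combination of all the costs. Listing the costs with one index, we model this by

$$\dot x_t=X\Big(x_t,\sum_m\lambda_m(t)c_m\Big). \tag{4}$$

Let $\Phi_c$ be the time-one map of $X(\cdot,c)$.

**Definition 2.**

- A rule is *weight-proof* if $\Gamma(x_t)\to0$ at the end of the maximal solution of (4) in $\Omega$. This must hold for all finite families of costs, all piecewise continuous weights and all initial points.
- A *dominated cycle* consists of three costs with $0\notin\operatorname{conv}\{c_1,c_2,c_3\}$ and a point $x\in\Omega$ with $\Phi_{c_3}\Phi_{c_2}\Phi_{c_1}x=x$.
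- A *mirror rule* has the form $X(x,c)=-\kappa(x,c)\Psi'(x)^{-1}c$ for $c\ne0$. Here $\kappa>0$ is a scalar speed, and $\Psi:\Omega\to\mathbb R^n$ is smooth with invertible Jacobian $\Psi'$.

A dominated cycle is a simple form of periodic reuse: each objective receives all the weight for one period. Its orbit is compact in $\Omega$, so the gap along it is bounded away from zero. By homogeneity, a closed orbit whose three legs have unequal durations also gives a dominated cycle, after each cost is rescaled.

### 3.2 DECENTRALIZED POLICY GRADIENT WITH PERIODIC REUSE

D-PRMPG uses the gradients $\nabla_c(s,a)=d_sQ_c^\pi(s,a)$, the Euclidean projection $\mathcal P$ onto policies, and the update

$$\pi_{i,t+1}=\sum_jw_{ij}(t)\,\mathcal P\big[\pi_{j,t}-\eta_t\nabla_{c_j(t)}\big],\qquad \eta_t=t^{-1/2}. \tag{5}$$

When $\mathcal D$ divides $t$, agent $i$ first replaces $\lambda_i$ by $(1-\eta_t)\lambda_i+\eta_t\lambda_i^*$. The vector $\lambda_i^*$ minimizes $\|\sum_m\lambda_m\nabla_{c_{i,m}}\|$ over the simplex. At other times the weights are reused.

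Algorithm 1 keeps this communication pattern. It replaces the projected step by the NPG step of Kakade (2001), and it mixes logits, as Yang et al. (2024) do.

**Algorithm 1: Decentralized NPG with arbitrary weights**

```
Initialize z_{i,0}(s,a) = 0
for t = 0, ..., T-1, at every agent i:
    set π_{i,t}(a|s) ∝ exp(-z_{i,t}(s,a))
    refresh or reuse λ_i(t) by any rule
    estimate the Q-function of π_{i,t} for c_i(t) by Q̂_{i,t}
    z_{i,t+1} = Σ_j w_ij(t) (z_{j,t} + η_t Q̂_{j,t})
Output π_{i,T} ∝ exp(-z_{i,T})
```

## 4 THEORETICAL ANALYSIS

All proofs are in Appendix A.2. The two assumptions concern only Algorithm 1.

**Assumption 1.** The matrices $W(t)=(w_{ij}(t))$ are deterministic and row-stochastic. Any two rows of a product $W(t+k-1)\cdots W(t)$ are within total variation distance $\zeta_k$, where $\zeta_0=1$ and $\chi=\sum_{k\ge0}\zeta_k<\infty$.

This holds under the usual conditions: positive diagonals, nonzero entries bounded below, and strong connectivity over windows of bounded length (Nedić & Ozdaglar, 2009). Double stochasticity is not needed.

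**Assumption 2.** The weights $\lambda_i(t)$ are chosen before the estimates of round $t$ are drawn. Given the history up to that point, $\hat Q_{i,t}$ has entries in $[0,H]$ and mean $Q^{\pi_{i,t}}_{c_i(t)}$.

One rollout per state-action pair suffices. Stop it at step $k$ with probability $(1-\gamma)\gamma^k$, and report $H$ times the cost at that step.

**Theorem 1 (Classification).** *Let $n\ge3$.*

*(a) An update rule has no dominated cycle if and only if it is a mirror rule.*

*(b) It is weight-proof if and only if it is a mirror rule with $\Psi(\Omega)=\mathbb R^n$.*

*(c) Some rule that is not a mirror rule satisfies the weight-proof condition for every family of at most two costs.*

Convergence under round-robin training on three objectives therefore implies convergence under all weights and any number of objectives. It also forces the direction of the update to be linear in the cost.

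**Corollary 1 (Statewise Rules).** *Let $|\mathcal S|\ge2$ and $A\ge3$. The rule (2) has no dominated cycle if and only if every ratio $r_s/r_{s'}$ is constant. In particular:*

- *softmax policy gradient always has a dominated cycle;*
- *direct policy gradient has one exactly when state visitation depends on the policy;*
- *NPG is weight-proof.*

With a single state the ratio condition is empty, and softmax policy gradient is a mirror rule. Its failure comes from learning at different states at changing relative speeds.

Direct policy gradient with fixed visitation is a mirror rule, but its mirror map has bounded range. The next result shows that projecting at the boundary does not repair this.

**Theorem 2 (Failure of D-PRMPG).** *For every reuse period $\mathcal D$, there is an instance with four states, two actions, three agents and two objectives per agent with the following properties. All values are affine in the policy. D-PRMPG, with exact gradients, $w_{ij}=1/3$, a suitable common initial policy and any initial weights, satisfies*

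$$\inf_{t\ge1}\Gamma(\pi_{i,t})>0\quad\text{for every agent } i.$$

Convergence to a Pareto-optimal solution, which Anonymous (2027) infers from Theorem 1 of that paper, therefore fails for convex objectives. Our example concerns this inference rather than the weighted inequality stated there.

**Theorem 3 (Finite-Time Convergence).** *Let Assumptions 1 and 2 hold. Put $S_k=\sum_{t<T}\eta_t^k$ and $\iota=\log(2N|\mathcal S|A/\delta)$. With probability at least $1-\delta$, every agent running Algorithm 1 satisfies*

$$\Gamma(\pi_{i,T})\le\frac{H\log A+\chi H^3S_2+2H^2\sqrt{2\iota S_2}}{S_1}. \tag{6}$$

*The last term is absent under exact evaluation. For $\eta_t=H^{-1}\sqrt{\log A/(\chi T)}$, the bound equals*

$$\frac{2H^2\big(\sqrt{\chi\log A}+\sqrt{2\iota}\big)}{\sqrt T}.$$

*Conversely, let $T$ be even and let the step size be any constant. Some instance and weights with $N=1$, $M=A=2$, $\gamma=1/2$ and exact evaluation give $\Gamma(\pi_{1,T})\ge1/(60\sqrt T)$.*

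**Remark 1.** Bound (6) is a global guarantee for the last iterate. It does not involve the reuse period, the number of objectives, the variation of the weights or a distribution mismatch coefficient. The proof also identifies the trade-off reached: $\pi_{i,T}$ is nearly optimal for an explicit average of the costs $c_j(t)$ that the agents requested.

## 5 CONCLUSION

Among the rules of Definition 1, Pareto convergence under uncontrolled weights is equivalent to being a surjective mirror flow. D-PRMPG can fail to converge, while its NPG counterpart converges for every reuse schedule. Our results are theoretical and concern weak Pareto optimality. The classification does not cover momentum, function approximation, or policies restricted to a product form across agents.

## A APPENDIX

### A.1 RELATED WORK

**Mirror structure.** NPG is a Hessian gradient flow on occupancy measures (Müller & Montúfar, 2024), and for a fixed reward it follows the entropic central path (Müller & Cayci, 2024). Steep Hessian dynamics eliminate strictly dominated strategies in games (Mertikopoulos & Sandholm, 2018). The sufficiency directions of Theorem 1 adapt these ideas.

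The main new content is necessity. Earlier characterizations start from an exact identity. Alvarez et al. (2004) characterize Hessian metrics by an integrability property, while Gunasekar et al. (2021) and Li et al. (2022) ask when a gradient flow equals a mirror flow. The preprint arXiv:2612.28764 uses Lie brackets to characterize exact order invariance. Our hypothesis is only asymptotic convergence, and it allows nonlinear rules. Deriving an integrating factor from forbidden cycles follows the classical pattern of Frobenius and Carathéodory.

**Failure of projection.** Dominated strategies can survive projection dynamics (Sandholm et al., 2008). The nearly identical states in Theorem 2 borrow the "feeble twin" device of Hofbauer & Sandholm (2011). In our example the costs are fixed, and the minimum-norm weights create the oscillation.

**Changing rewards and networks.** Even-Dar et al. (2009) bound the regret of exponential weights under changing rewards, whereas we bound the last iterate. Yang et al. (2024) obtain the faster rate $T^{-2/3}$ for the time-averaged suboptimality of unregularized federated NPG. They use fixed weights, exact evaluation, gradient tracking and a fixed doubly stochastic matrix. Our proof of Theorem 3 uses reward shaping (Ng et al., 1999), error averaging in logits (Azar et al., 2012) and a disagreement estimate as in Duchi et al. (2012).

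### A.2 PROOFS

#### Proof of Theorem 1(a)

For a mirror rule, $\frac d{dt}\Psi(x_t)=-\kappa c$. Integrating around a closed orbit of three nonzero costs gives $\sum_m\tau_mc_m=0$ with all $\tau_m>0$. Hence there is no dominated cycle.

Conversely, suppose that $X$ has no dominated cycle.

**Step 1: the rule is linear up to speed.** Fix $x$ and write $f=X(x,\cdot)$. Let $u_1,u_2,u_3$ be nonzero vectors with sum zero, and put $c_m=f^{-1}(u_m)$. We claim that $0\in\operatorname{conv}\{c_1,c_2,c_3\}$.

Otherwise, choose a closed ball around $u_3$ on which $0\notin\operatorname{conv}\{c_1,c_2,f^{-1}(u)\}$. On this ball the continuous maps

$$G_\epsilon(u)=\epsilon^{-1}\big(\Phi_{\epsilon f^{-1}(u)}\Phi_{\epsilon c_2}\Phi_{\epsilon c_1}x-x\big)$$

converge uniformly to $u_1+u_2+u=u-u_3$ as $\epsilon\downarrow0$. For small $\epsilon$, the map $u\mapsto u-G_\epsilon(u)$ therefore sends the ball into itself. Brouwer's theorem gives a zero of $G_\epsilon$, which is a dominated cycle. This proves the claim.

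Applied to $(u,u,-2u)$, the claim shows that $f^{-1}$ sends opposite rays to opposite rays. So $f^{-1}$ induces a bijection of $\mathbb{RP}^{n-1}$. Three distinct collinear projective points have representatives with sum zero, so by the claim their images are collinear.

We now use the fundamental theorem of projective geometry (Berger, 1987, §5.4): *a bijection of a real projective space of dimension at least two that preserves collinearity is induced by an invertible linear map.* It gives

$$X(x,c)=\kappa(x,c)L(x)c\qquad(c\neq0).$$

Normalize $L$ by $\kappa(x,\mathbf 1)=1$. Then $\kappa>0$, because $\kappa(x,\cdot)$ is continuous and nonzero on the connected set $\mathbb R^n\setminus\{0\}$. If $E(x)$ is the invertible matrix with columns $X(x,e_k)$, then $L=E\operatorname{diag}(E^{-1}X(x,\mathbf 1))$. Hence $L$ is smooth.

The fields $Y_c=Lc$ have the same oriented orbits as $X(\cdot,c)$, so they have no dominated cycle either. In Step 2, $\Phi$ denotes their time-one maps.

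**Step 2: brackets stay in the plane.** Let $a,b$ be linearly independent. By the inverse function theorem, the equation

$$\Phi_{c(\epsilon)}x=\Phi_{\epsilon b}\Phi_{\epsilon a}x$$

has a smooth solution with $c(0)=0$. Expanding both sides with $\Phi_cx=x+Y_c+\frac12Y_c'Y_c+O(|c|^3)$ gives

$$c(\epsilon)=\epsilon(a+b)+\tfrac12\epsilon^2B(a,b)+O(\epsilon^3),\qquad B(a,b)=L^{-1}[Y_a,Y_b],$$

where $[Y_a,Y_b]=Y_b'Y_a-Y_a'Y_b$. The costs $\epsilon a,\epsilon b,-c(\epsilon)$ close an orbit, so they are linearly dependent. Therefore $B(a,b)\in\operatorname{span}\{a,b\}$.

The map $B$ is bilinear and skew. For $a\ne0$, the map $B(a,\cdot)$ induces an endomorphism of $\mathbb R^n/\mathbb Ra$ for which every nonzero vector is an eigenvector. This endomorphism is therefore the scalar $\ell(a)=\operatorname{tr}B(a,\cdot)/(n-1)$, which is linear in $a$ and smooth in $x$. By skew symmetry,

$$B(a,b)=\ell(a)b-\ell(b)a. \tag{7}$$

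**Step 3: a common integrating factor.** Let $\alpha^1,\dots,\alpha^n$ be the rows of $L^{-1}$, viewed as one-forms. Then $\alpha^k(Y_c)=c_k$ is constant in $x$, so

$$d\alpha^k(Y_a,Y_b)=-\alpha^k([Y_a,Y_b]).$$

Define a one-form $\omega$ by $\omega(Y_a)=-\ell(a)$. Equation (7) says that $d\alpha^k=\omega\wedge\alpha^k$. Differentiating gives $d\omega\wedge\alpha^k=0$ for every $k$.

Expand $d\omega$ in the basis $\alpha^i\wedge\alpha^j$. Since $n\ge3$, we may take $k\notin\{i,j\}$, so every coefficient vanishes. As $\Omega$ is convex, $\omega=d\phi$ for a smooth $\phi$. Each form $e^{-\phi}\alpha^k$ is then closed, and equals $-d\Psi_k$ for a smooth $\Psi_k$. Thus $L=-e^{-\phi}(\Psi')^{-1}$, and $X$ is a mirror rule. ∎

#### Proof of Theorem 1(b)

For a mirror rule, the descent condition gives $\langle\Psi'v,v\rangle>0$ for $v\ne0$. Integrating along segments gives

$$\langle\Psi(x)-\Psi(x'),x-x'\rangle>0\qquad(x\ne x'). \tag{8}$$

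So $\Psi$ is a diffeomorphism onto an open set $U$.

**Sufficiency.** Let $U=\mathbb R^n$. We may assume $0\notin\mathcal C$. Along (4),

$$\Psi(x_t)=\Psi(x_0)-\tau_t\bar c_t,\qquad \tau_t=\int_0^t\kappa,\qquad \bar c_t\in\mathcal C.$$

If $\tau_t$ were bounded, the solution would stay in a compact subset of $\Omega$. It would then exist forever with $\kappa$ bounded below, a contradiction. Hence $\tau_t\to\infty$. By (8), for $x'\in\Omega$,

$$\tau_t\langle\bar c_t,x_t-x'\rangle\le\langle\Psi(x_0)-\Psi(x'),x_t-x'\rangle.$$

The right side is uniformly bounded for $x'$ in the compact set $(1-\epsilon)K+\epsilon x_0\subset\Omega$. Every point of $K$ is within $O(\epsilon)$ of this set. By (3), $\limsup\Gamma(x_t)=O(\epsilon)$, and $\epsilon$ is arbitrary.

**Necessity.** A weight-proof rule has no dominated cycle, so it is a mirror rule. Suppose $U\ne\mathbb R^n$. Choose an open ball $\mathcal B\subset U$ with a boundary point $y^*\notin U$.

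For $c\in\mathcal B-y^*$, train on the single cost $c$ from $\Psi^{-1}(y^*+c)$. The solution follows $x_c(r)=\Psi^{-1}(y^*+rc)$ with $r>0$ decreasing. The compactness argument above shows that $r\to0$. Since the rule is weight-proof,

$$\langle c,x_c(r)\rangle\to\min_{x'\in K}\langle c,x'\rangle.$$

Let $\bar x\in K$ be a limit point of one such solution. Passing to the limit in (8) along it gives $\langle c,x_c(r)-\bar x\rangle\ge0$ for every $c\in\mathcal B-y^*$. So $\bar x$ minimizes all these costs. The closed cone they generate is a half-space, which contains both $c$ and $-c$ for some $c\ne0$. This cost is constant on $K$, which is impossible. ∎

#### Proof of Theorem 1(c)

Let $\Psi$ be the gradient of the logarithmic barrier of $K$, which maps $\Omega$ onto $\mathbb R^n$. In the coordinates $y=\Psi(x)$, define

$$\dot y=-J(y)c,\qquad J(y)=I+\epsilon\,\vartheta(y)\,y_1\,e_3e_2^\top,$$

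where $\vartheta$ is smooth, supported in the unit ball, and equal to one near zero. By compactness, this is an update rule for small $\epsilon>0$. At $y=0$ the fields of $e_1$ and $e_2$ have bracket $\epsilon e_3$. Step 2 then produces a dominated cycle, so this is not a mirror rule.

Take two costs whose segment avoids zero. There are orthonormal $a,b$ and $\beta_0>0$ such that every point of the segment is $ua+\beta b$ with $\beta\ge\beta_0$. For small $\epsilon$, each orbit of $Ja$ crosses the hyperplane $a^\perp$ exactly once. Let $F(y)$ be the $b$-coordinate of the crossing point of the orbit through $y$. Then $dF(Ja)=0$.

The orbits are straight outside the slab $|\langle a,y\rangle|\le1$ and cross it in bounded time. Hence $\nabla F\to b$ as $\epsilon\to0$, uniformly in $y,a,b$. For one fixed small $\epsilon$ and all weights,

$$\tfrac d{dt}F(y_t)=-\beta(t)\,dF(Jb)\le-\beta_0/2.$$

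So $y_t$ eventually leaves the unit ball for good. From then on it follows the mirror flow, and part (b) applies. ∎

#### Proof of Corollary 1

Put $\psi_s(x)=d_sh_s(\pi_s)$, where $\pi_s=x(s,\cdot)/d_s$. Differentiating twice gives

$$\nabla^2\psi_s[v,v]=d_s\nabla^2h_s[\delta\pi_s,\delta\pi_s].$$

By (1), rule (2) is $X=-g^{-1}c$ with $g=\sum_sr_s^{-1}\nabla^2\psi_s$. If the ratios are constant, $g$ is a positive function times a Hessian, so $X$ is a mirror rule.

Conversely, let $X$ be a mirror rule. Every nonzero vector is then an eigenvector of $\Psi'g^{-1}$, so $\Psi'=\kappa(x)g$. Put $u_s=\kappa/r_s$. For a constant vector $v$ we have $d\langle v,\Psi\rangle=\sum_su_s\,d(\partial_v\psi_s)$, and hence

$$\sum_sdu_s\wedge\nabla^2\psi_s[v,\cdot]=0.$$

At a given point, choose $v$ to move only $\pi_s$. The other terms vanish, while $\nabla^2\psi_s[v,\cdot]$ ranges over a space of dimension $A-1\ge2$. Thus $du_s=0$ for each $s$, and the ratios are constant.

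For softmax policies, the Euclidean metric on centered logits is

$$\sum_a\Big(\frac{\delta\pi(a|s)}{\pi(a|s)}\Big)^2-\frac1A\Big(\sum_a\frac{\delta\pi(a|s)}{\pi(a|s)}\Big)^2=\frac1{m_s}\nabla^2(-Am_s)[\delta\pi_s,\delta\pi_s].$$

This verifies Table 1. The ratio $d_sm_s/(d_{s'}m_{s'})$ tends to zero as $\pi_s$ approaches the boundary with $\pi_{s'}$ fixed, so it is not constant.

For direct policy gradient, $\sum_sd_s=H$. The ratios are therefore constant exactly when visitation is constant.

For NPG, put $\psi=\sum_s\psi_s$. The minimizer of $\psi-\langle y,\cdot\rangle$ is an entropy-regularized optimal policy, which is positive. Hence $\nabla\psi$ is onto, and Theorem 1(b) applies. ∎

#### Proof of Theorem 2

**Step 1: the instance.** Take four absorbing states, actions $\pm1$, $\gamma=1/2$ and uniform $\rho$. Describe a policy by $\xi_s=\pi(1|s)-\pi(-1|s)\in[-1,1]$. Write a cost table as $c=(p,q)$, meaning $c(s,a)=p_s+q_sa$. Then

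$$V_c^\pi(\rho)=\tfrac12\sum_s(p_s+q_s\xi_s),\qquad \nabla_c(s,a)=\tfrac12(2p_s+q_s\xi_s+q_sa). \tag{9}$$

A projected step replaces $\xi$ by $\xi-\eta q$, clipped to $[-1,1]^4$.

Let $\mathbf e=(1,1,0,0)$, $\mathbf f=(0,0,1,1)$ and $\mathbf v=(1,-1,1,-1)$. Define

$$b_1=(\tfrac12\mathbf 1,\tfrac14\mathbf f),\qquad b_2=(\tfrac12\mathbf 1,-\tfrac14\mathbf e),\qquad b_3=(\tfrac12\mathbf 1,\tfrac14(\mathbf e-\mathbf f)),$$

$$u_1=(4\mathbf f-4\mathbf e,-\mathbf e),\qquad u_2=(4\mathbf e-4\mathbf f,-\mathbf f),\qquad u_3=0.$$

Agent $i$ has the two costs $c_{i,\pm}=\epsilon b_i\pm\epsilon^2u_i+\epsilon^3(0,\mathbf v)$. Their entries lie in $[0,1]$ for small $\epsilon$. All agents start at $\xi=\mathbf e$, and they agree after every step.

**Step 2: the weights.** Put $\xi_e=(\xi_1+\xi_2)/2$ and $\xi_f=(\xi_3+\xi_4)/2$, and set

$$\sigma_1=\xi_e-2\xi_f,\qquad \sigma_2=2\xi_e+\xi_f.$$

Equation (9) gives $\langle\nabla_{b_i},\nabla_{u_i}\rangle=-\sigma_i$ for $i=1,2$. Let $\nu_i=\lambda_{i,+}-\lambda_{i,-}\in[-1,1]$. The squared norm that agent $i$ minimizes has derivative $2\epsilon^3(-\sigma_i+O(\epsilon))$ in $\nu_i$. Thus $\nu_i^*=\operatorname{sign}\sigma_i$ whenever $|\sigma_i|>C\epsilon$, for an absolute constant $C$.

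The $q$-parts of the $b_i$ sum to zero. Without clipping, the increment of $\xi$ in (5) is therefore

$$\Delta_t(\nu_1\mathbf e+\nu_2\mathbf f-3\epsilon\mathbf v),\qquad \Delta_t=\epsilon^2\eta_t/3. \tag{10}$$

Each local step moves a coordinate by at most $\epsilon$. Clipping can occur only within $\epsilon$ of an endpoint, and it shifts the result away from that endpoint.

**Step 3: the limiting motion.** Give iteration $t$ the duration $\Delta_t$. Consider any sequence of runs with $\epsilon\to0$. Each may start at any iteration, with any weights, at any policy in $\mathcal N=\{\|\xi-\mathbf e\|_\infty\le0.01\}$.

The truncation of each coordinate to $[-1+2\epsilon,1-2\epsilon]$ changes by at most $(1+3\epsilon)\Delta_t$ per iteration. So a subsequence converges, uniformly on bounded intervals, to a path with 1-Lipschitz coordinates.

Since $\eta_t$ decreases, its sum over the refresh times in an interval of duration $\theta$ is at least $3\theta/(\mathcal D\epsilon^2)-O(1)$. Each refresh multiplies $\nu_i-\nu_i^*$ by $1-\eta_t$. Hence $\nu_i\to\operatorname{sign}\sigma_i$, locally uniformly at the positive times when the limiting $\sigma_i$ is nonzero.

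Combine this with (10), the direction of clipping and the Lipschitz bound. While $\sigma_1\ne0$, the limiting coordinates $\xi_1,\xi_2$ move at unit speed toward $\operatorname{sign}\sigma_1$ and stay there on arrival. The same holds for $\xi_3,\xi_4$ and $\sigma_2$.

This determines the path. Initially both signs are positive, and $\xi_1=\xi_2=1$ by time $0.01$. The first pair starts to fall when $\xi_f=1/2$, and $\xi_3=\xi_4=1$ by time $1.01$. Thereafter the coordinates within each pair agree, and $(\xi_e,\xi_f)$ runs counterclockwise around the octagon with vertices

$$(\pm1,\pm\tfrac12),\qquad(\pm\tfrac12,\pm1).$$

Each zero of $\sigma_i$ is crossed immediately, because the other pair then moves at unit speed and enters $\sigma_i$ with coefficient $\pm2$. The path returns exactly to $\mathbf e$ at a time in $[5.9,6.1]$. Throughout, at least one pair lies in $[-0.8,0.8]^2$.

**Step 4: the gap.** We claim that for all small $\epsilon$, every run from $\mathcal N$ returns to $\mathcal N$ at a time in $[5,7]$, and until then always has a pair in $[-0.9,0.9]^2$. Indeed, a sequence of exceptions would have a limit contradicting Step 3.

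Fix such an $\epsilon$. By induction, at every iteration some pair lies in $[-0.9,0.9]^2$. Lower the first coordinate of that pair by $0.1$ and raise the second by $0.1$. By (9), all six objectives fall by $\epsilon^3/10$. Hence $\Gamma\ge\epsilon^3/10$ at every iteration. ∎

#### Proof of Theorem 3

**Step 1: consensus.** Fix an agent $i$. Define deterministic probability vectors by $p_T=e_i$ and $p_t^\top=p_{t+1}^\top W(t)$. Put $\bar z_t=\sum_jp_{t,j}z_{j,t}$. Then $\bar z_T=z_{i,T}$ and

$$\bar z_{t+1}-\bar z_t=\eta_t\sum_jp_{t,j}\hat Q_{j,t}. \tag{11}$$

Unrolling the update gives $\|z_{j,t}-z_{j',t}\|_\infty\le H\sum_{k<t}\eta_k\zeta_{t-k}$. So every point between $\bar z_t$ and $\bar z_{t+1}$ is within $H\sum_{k\le t}\eta_k\zeta_{t-k}$ of every $z_{j,t}$.

**Step 2: the logits are a sum of advantages.** Let $\Lambda_s(z)=-\log\big(\frac1A\sum_ae^{-z(s,a)}\big)$. Its gradient is the policy of $z$ at $s$, and $\Lambda_s(0)=0$. For $q\in[0,H]^A$, the derivative of $\langle\nabla\Lambda_s,q\rangle$ in a direction $u$ is minus the covariance of $u$ and $q$ under that policy. Its absolute value is at most $H\|u\|_\infty/2$.

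Apply the mean value theorem to each step (11) and sum over $t$:

$$\Big|\Lambda_s(z_{i,T})-\sum_{t,j}\eta_tp_{t,j}\langle\pi_{j,t}(\cdot|s),\hat Q_{j,t}(s,\cdot)\rangle\Big|\le\frac{H^2}2\sum_{k\le t<T}\eta_t\eta_k\zeta_{t-k}\le\frac{\chi H^2S_2}2.$$

The last inequality is Cauchy–Schwarz for each lag $t-k$.

The quantity $\hat Q_{j,t}(s,a)-\langle\pi_{j,t}(\cdot|s),\hat Q_{j,t}(s,\cdot)\rangle$ lies in $[-H,H]$. Its conditional mean is the advantage $\mathrm{Adv}_{j,t}(s,a)$ of $\pi_{j,t}$ for $c_j(t)$. Also, $-\log(A\pi_{i,T}(a|s))=z_{i,T}(s,a)-\Lambda_s(z_{i,T})$. The Azuma–Hoeffding inequality and a union bound over $(i,s,a)$ give, with probability at least $1-\delta$,

$$\Big\|\sum_{t,j}\eta_tp_{t,j}\mathrm{Adv}_{j,t}+\log(A\pi_{i,T})\Big\|_\infty\le \mathcal E:=\frac{\chi H^2S_2}2+H\sqrt{2\iota S_2}. \tag{12}$$

Under exact evaluation the second term is absent.

**Step 3: the gap.** Every advantage has the form $c+\gamma PV-V$. The flow equations give

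$$\langle c+\gamma PV-V,x'\rangle=\langle c,x'\rangle-\langle\rho,V\rangle\qquad\text{for all }x'\in K.$$

So an advantage and its cost agree on differences of occupancy measures, whichever policy produced the advantage.

Let $x$ be the occupancy measure of $\pi_{i,T}$, and put $\bar c=S_1^{-1}\sum_{t,j}\eta_tp_{t,j}c_j(t)\in\mathcal C$. Both $x$ and $x'$ have total mass $H$, so (12) gives

$$S_1\langle\bar c,x-x'\rangle\le\langle-\log\pi_{i,T},x-x'\rangle+2H\mathcal E\le H\log A+2H\mathcal E.$$

The last step uses $-\log\pi_{i,T}\ge0$ and the bound $\log A$ on entropy. Inequality (3) now gives (6).

**Step 4: the lower bound.** Suppose first that $\eta\le T^{-1/2}$. Take one state, and let both objectives assign costs $0$ and $T^{-1/2}$ to the two actions. The final logits differ by at most one, so $\Gamma\ge2/((1+e)\sqrt T)$.

Now suppose that $\eta>T^{-1/2}$. Take three states and uniform $\rho$. State 0 is free of cost, and its two actions lead to the absorbing states 1 and 2. At state 1 the two objectives have costs $(1,0)$ and $(0,1)$. At state 2 every cost equals $\frac12+\Delta$, where $\Delta=\frac14\tanh(\eta/2)$.

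Alternate between the objectives. Over two iterations, the expected one-step costs at state 1 are $\frac12$ and $1/(1+e^{-\eta})=\frac12+2\Delta$. The two actions at state 0 therefore accumulate equal $Q$-values, and the policy is uniform at every even time. Sending state 0 to state 1 with certainty improves both objectives by $\Delta/6\ge1/(60\sqrt T)$. ∎
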